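# Separation of the Eigenvalues of Strictly Totally Positive Lattice Path Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close two eigenvalues of the lattice path matrix $Lp_n(\alpha,\beta,\gamma)$ can be when $\alpha,\beta>0$ and $\alpha\beta+\gamma>0$. Let $\Delta=(1+\gamma)/(2\sqrt{\alpha\beta+\gamma})$. For fixed parameters and $n\to\infty$, the logarithm of the smallest ratio of consecutive eigenvalues tends to an explicit positive limit if $|\Delta|>1$. It has exact order $1/\log n$ if $-1\le\Delta<1$, and exact order $1/n$ if $\Delta=1$. We also give an explicit lower bound valid for all these matrices, and deduce that the eigenvectors of the symmetric ones are well conditioned under multiplicative perturbations.

## 1. Introduction

A matrix is *totally positive* (TP) when it has no negative minor, and *strictly totally positive* (STP) when every minor is positive. From an accurate bidiagonal decomposition of a nonsingular TP matrix, the algorithms of [10] return its eigenvalues with high relative accuracy (HRA). Eigenvectors require more. Even for the accurate algorithm of [7] for symmetric TP matrices, the error bound for an eigenvector is inversely proportional to the relative gap between its eigenvalue and the rest of the spectrum.

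The eigenvalues of an STP matrix are positive and simple (see [1]), but total positivity does not keep them well apart. For instance, Wilkinson's tridiagonal matrix of order $2m+1$ becomes TP when $2I$ is added to it, and its two largest eigenvalues differ by roughly $(m!)^{-2}$ (see [17]).

The *lattice path matrix* $Lp_n(\alpha,\beta,\gamma)=(k_{ij})_{0\le i,j\le n}$ of [9] is defined by
$$k_{0j}=\alpha^j,\qquad k_{i0}=\beta^i,\qquad k_{ij}=\alpha k_{i,j-1}+\beta k_{i-1,j}+\gamma k_{i-1,j-1}.$$
This family contains the symmetric Pascal matrix, several of its generalizations and the Delannoy matrix. Delgado, Orera and Peña [6] found its bidiagonal decomposition and proved that it is STP when
$$\alpha>0,\qquad \beta>0,\qquad \alpha\beta+\gamma>0. \tag{1}$$
They showed that its eigenvalues can be computed with HRA if, in addition, $\gamma\ge0$. The leading $2\times2$ block shows that (1) is also necessary for strict total positivity.

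Throughout the paper we assume (1) and $n\ge1$. We denote the eigenvalues by $\lambda_0>\dots>\lambda_n$, and we ask for the size of
$$\Gamma_n:=\min_{0\le k<n}\log\frac{\lambda_k}{\lambda_{k+1}}.$$
For fixed parameters, its order is decided by the single number
$$\Delta:=\frac{1+\gamma}{2\sqrt{\alpha\beta+\gamma}}.$$

| Range of $\Delta$ | Behaviour of $\Gamma_n$ as $n\to\infty$ |
|---|---|
| $\Delta>1$ or $\Delta<-1$ | tends to $2\operatorname{arccosh}\lvert\Delta\rvert$ and is never smaller |
| $\Delta=1$ | exact order $1/n$ |
| $-1\le\Delta<1$ | exact order $1/\log n$ |

The last row is the main result. It includes the Pascal matrix, the Delannoy matrix and the lattice path matrices tested in [6].

To our knowledge, these gaps have not been studied before. Casper and Zurrián [4] computed the eigenvectors of the Pascal matrix through a tridiagonal matrix that commutes with it; our proofs use no commuting matrix. The closest general estimates are the displacement rank bounds of Beckermann and Townsend [2]. Their Corollary 2.2 can be used to obtain our lower bound in the range $\Delta>1$. Their estimates with a rate $1/\log n$ compare singular values several places apart and do not separate neighbours. Similarly, logarithmic counting laws such as that of Landau and Widom [12] describe an average spacing, whereas we need to exclude every close pair.

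Section 2 represents the eigenvalue problem by a pair of measures and gives two inequalities for polynomials. Section 3 proves the results of the table, together with an explicit bound valid for all parameters satisfying (1). Section 4 contains examples and consequences for accurate computations, and Section 5 states the conclusions.

## 2. Basic notation and auxiliary results

Let us put $a:=\sqrt{\alpha\beta}$ and $d:=\sqrt{\alpha\beta+\gamma}$, so that $\Delta=(1+d^2-a^2)/(2d)$. Thus $|\Delta|<1$ means that $1,a,d$ are the sides of a nondegenerate triangle. When $|\Delta|>1$ we write
$$r:=\bigl(|\Delta|+\sqrt{\Delta^2-1}\bigr)^2.$$

The entry $k_{ij}$ is the coefficient of $u^iv^j$ in $1/(1-\beta u-\alpha v-\gamma uv)$. In particular, the symmetric matrix $K_n(a,d):=Lp_n(a,a,\gamma)$ has the generating function
$$\frac1{1-a(u+v)-\gamma uv}=\frac1{(1-au)(1-av)-d^2uv}. \tag{2}$$
As in [6], $P_n[x,y]$ is the lower triangular matrix with entries $\binom ij x^{i-j}y^j$. The factorization in the first lemma is the symmetric form of that in [9].

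**Lemma 1.** *The matrix $Lp_n(\alpha,\beta,\gamma)$ is diagonally similar to $K_n(a,d)=P_n[a,d]P_n[a,d]^T$. The eigenvalues of $K_n(a/d,1/d)$ are the reciprocals of those of $K_n(a,d)$.*

*Proof.* The similarity corresponds to replacing $(u,v)$ by $(\beta u/a,\,av/\beta)$ in (2). Column $j$ of $P_n[a,d]$ has the generating function $(du)^j/(1-au)^{j+1}$, and summing a geometric series gives the factorization.

The matrix $P_n[x,y]$ maps the vector $(t^j)_j$ to $((x+yt)^i)_i$. Hence $P_n[a,d]^{-1}=P_n[-a/d,1/d]=JP_n[a/d,1/d]J$, where $J=\operatorname{diag}((-1)^i)$. The singular values of $P_n[a,d]$ and $P_n[a/d,1/d]$ are therefore reciprocal. ∎

Let $\Pi_n$ be the space of polynomials of degree at most $n$. Let $\mu_0,\mu_1$ be positive measures on $\mathbb R$ with infinite supports and finite moments. We call $\lambda$ an *eigenvalue of the pair* $(\mu_0,\mu_1)$, with *eigenpolynomial* $f\in\Pi_n\setminus\{0\}$, if
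$$\int f\varphi\,d\mu_1=\lambda\int f\varphi\,d\mu_0\qquad\text{for all }\varphi\in\Pi_n .$$
The eigenpolynomials can be chosen real and orthogonal for both measures. The smallest ratio of consecutive eigenvalues does not change if we multiply either measure by a positive constant, exchange the measures, or apply the same affine change of variable to both.

The following lemma rests on the generating functions of Meixner [13] (see [8] for a recent account). Related representations are used for the six-vertex model, whose anisotropy parameter plays the role of $\Delta$ (cf. [3, 5]). We denote by $\delta_j$ the unit mass at the integer $j$.

**Lemma 2.** *The number $\Gamma_n$ is the smallest logarithmic ratio of consecutive eigenvalues of the following pair, whose parameters do not depend on $n$.*

i) *If $\Delta>1$, then $\mu_0=\sum_{j\ge0}p^j\delta_j$ and $\mu_1=\sum_{j\ge0}(p/r)^j\delta_j$, with $0<p<1$.*

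ii) *If $\Delta=1$, then $d\mu_0=e^{-t}dt$ and $d\mu_1=e^{-\rho t}dt$ on $t>0$, with $\rho=\max(d,1/d)$.*

iii) *If $|\Delta|<1$, then $d\mu_0=e^{\theta t}dt/\cosh(\pi t/2)$ and $d\mu_1=e^{\eta t}d\mu_0$ on $\mathbb R$, with $\eta=\arccos\Delta$ and $-\pi/2<\theta<\theta+\eta<\pi/2$.*

iv) *If $\Delta=-1$, then $d\mu_0=e^{-\rho_0t}dt$ on $t>0$ and $d\mu_1=e^{\rho_1t}dt$ on $t<0$, with $\rho_0,\rho_1>0$.*

v) *If $\Delta<-1$, then $\mu_0=\sum_{j\ge0}p^j\delta_j$ and $\mu_1=\sum_{j<0}(pr)^j\delta_j$, with $0<p<1<pr$.*

*Proof.* The numbers $m_0=(d^2-1-a^2)/(2a)$, $m_1=m_0+a$, $\kappa=m_0^2-1$, $\sigma_0=1$ and $\sigma_1=d$ satisfy
$$\sigma_i^2=m_i^2-\kappa,\qquad a=\frac{m_1-m_0}{\sigma_0},\qquad d=\frac{\sigma_1}{\sigma_0},\qquad \Delta=\frac{m_0m_1-\kappa}{\sigma_0\sigma_1}.$$
These relations persist when the $m_i$ and $\sigma_i$ are multiplied by a positive number and $\kappa$ by its square. So we may assume that $\kappa\in\{-1,0,1\}$.

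Let $\psi,\psi_0,\psi_1$ be the solutions of $F''=\kappa F$ with $\psi(0)=0$, $\psi'(0)=1$, $\psi_i(0)=1$ and $\psi_i'(0)=-m_i$. Comparing initial values gives
$$\psi_1=\psi_0-a\sigma_0\psi,\qquad \psi_i(x+y)=\psi_i(x)\psi_i(y)-\sigma_i^2\psi(x)\psi(y).$$

Suppose that $\int e^{xt}d\mu_i(t)=1/\psi_i(x)$ near $x=0$. Put $u=\sigma_0\psi(x)/\psi_0(x)$ and $v=\sigma_0\psi(y)/\psi_0(y)$. The expansion
$$\psi_0(x)e^{xt}=\sum_{j\ge0}p_j(t)u^j \tag{3}$$
defines polynomials $p_j$ of exact degree $j$, and
$$\sum_{j,k\ge0}u^jv^k\int p_jp_k\,d\mu_i=\frac{\psi_0(x)\psi_0(y)}{\psi_i(x+y)}.$$
The right-hand side equals $1/(1-uv)$ for $i=0$, and equals (2) for $i=1$. So the Gram matrices of $p_0,\dots,p_n$ are $I$ and $K_n(a,d)$. By Lemma 1, it only remains to exhibit the measures.

If $\kappa=-1$, write $m_i=\tan\theta_i$ with $|\theta_i|<\pi/2$. Then $\theta_1>\theta_0$, $\psi_i(x)=\cos(x+\theta_i)/\cos\theta_i$ and $\Delta=\cos(\theta_1-\theta_0)$. Since $\int e^{xt}dt/\cosh(\pi t/2)=2/\cos x$ for $|x|<\pi/2$, we obtain iii).

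If $\kappa=0$, then $\psi_i(x)=1-m_ix$, and $\mu_i$ is the exponential law with mean $m_i$ on the positive or the negative half-line. Here $\Delta=\operatorname{sign}(m_0m_1)$ and $|m_1/m_0|=d$. This gives ii) and iv).

If $\kappa=1$, write $m_i=\coth\theta_i$. Then $\psi_i(x)=\sinh(\theta_i-x)/\sinh\theta_i$, and $\mu_i$ has masses proportional to $e^{-\theta_it}$ at the odd integers $t$ with the sign of $\theta_i$. Moreover $\Delta=\operatorname{sign}(\theta_0\theta_1)\cosh(\theta_1-\theta_0)$, so that $r=e^{2|\theta_1-\theta_0|}$. After a reflection and an exchange if necessary, either $0<\theta_0<\theta_1$ or $\theta_1<0<\theta_0$. Setting $t=2j+1$ and $p=e^{-2\theta_0}$ gives i) and v). ∎

Whenever we work with one of these pairs, $\lambda_k$ will denote the eigenvalues of the pair.

For a weight $W$ we write $\|f\|_W^2=\int|f|^2W\,dt$, and we put $\ell_n:=\lceil\log_2(n+1)\rceil$. The next inequality is of Markov–Bernstein type (cf. [14] for the weight $e^{-|t|}$). Its proof is the classical dyadic estimate for triangular truncation (cf. [11]).

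**Lemma 3.** *Let $W>0$ be locally absolutely continuous on $\mathbb R$, with finite moments and $|W'|\le MW$. Then $\|f'\|_W\le M\ell_n\|f\|_W$ for every complex $f\in\Pi_n$.*

*Proof.* Let $q_0,\dots,q_n$ be the orthonormal polynomials of $W$. In this basis, differentiation has a strictly upper triangular matrix $D$. Integration by parts shows that $D+D^T$ has entries $-\int q_iq_jW'$. Hence $\|D+D^T\|_2\le M$.

Sort the positions $i<j$ by the highest binary digit in which $i$ and $j$ differ. This writes $D$ as a sum of $\ell_n$ matrices. Each consists of submatrices of $D+D^T$ placed in mutually disjoint rows and columns, and so has norm at most $M$. ∎

Finally, for a measure or weight $\mu$, let
$$\mathcal C_n(t;\mu):=\max_{0\ne f\in\Pi_n}\frac{|f(t)|^2}{\int|f|^2d\mu}.$$
This equals $\sum_kq_k(t)^2$ for every real orthonormal basis $(q_k)$ of $\Pi_n$.

**Lemma 4.** *If $0<W(t)\le Ce^{-b|t|}$ with $b>0$, then there is $c>0$ such that $\mathcal C_n(t;W)\ge c\log n$ for all $n\ge1$ and $|t|\le1$.*

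*Proof.* For $|t_0|\le1$ we have $W(t)\le Ce^b/\cosh(b(t-t_0))$, and $\mathcal C_n$ decreases when the weight increases. After an affine change of variable, it suffices to treat the weight $1/(2\cosh(\pi t/2))$ at $t=0$.

Its orthonormal polynomials are given by (3) with $\psi_0(x)=\cos x$ and $u=\tan x$. So $\sum_jp_j(0)u^j=(1+u^2)^{-1/2}$, and $p_{2j}(0)^2=16^{-j}\binom{2j}{j}^2\ge1/(4j)$ for $j\ge1$. Summing over $j$ gives the result. ∎

## 3. Gaps between the eigenvalues of lattice path matrices

### 3.1. The case $|\Delta|>1$

In this case a translation of the integers changes each measure only by a constant factor and a point mass. This forces a geometric separation of the eigenvalues.

**Theorem 5.** *If $|\Delta|>1$, then $\Gamma_n\ge\log r$ for all $n$, and $\Gamma_n\to\log r$ as $n\to\infty$.*

*Proof.* For real $f\in\Pi_n$, put $Q_x(f)=\int f^2(d\mu_1-x\,d\mu_0)$ and $f^+(t)=f(t+1)$. In cases i) and v) of Lemma 2 we have, respectively,
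$$\frac pr\,Q_{rx}(f^+)=Q_x(f)-(1-x)f(0)^2,\qquad pr\,Q_{x/r}(f^+)=Q_x(f)+(1+x)f(0)^2. \tag{4}$$
The positive index of inertia of $Q_x$ is the number of eigenvalues greater than $x$. By (4), the indices of $Q_x$ and $Q_{rx}$ differ by at most one. So no interval $(x,rx]$ contains two eigenvalues, and $\Gamma_n\ge\log r$.

For the limit, observe that the measures have finite exponential moments, so polynomials are dense in their $L^2$ spaces. In case i), the $\lambda_k$ are the Ritz values on $\Pi_n$ of multiplication by $r^{-j}$ in $L^2(\mu_0)$. By the min-max principle, the two largest tend to $1$ and $1/r$.

In case v), we take determinants in (4) with $x=-u<0$. The map $f\mapsto f^+$ has determinant one, and so
$$p^{n+1}\prod_{k=0}^n\frac{r\lambda_k+u}{\lambda_k+u}=1+(1-u)\,\mathcal C_n(0;\mu_1+u\mu_0).$$
The measure $\mu_1+u\mu_0$ has mass $u$ at $0$. By density, $\mathcal C_n(0;\mu_1+u\mu_0)\to1/u$, and the right-hand side also tends to $1/u$. Comparing the logarithms for $u=1$ and $u=2$, we get
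$$\sum_{k=0}^n\int_{\lambda_k}^{r\lambda_k}\frac{dx}{(x+1)(x+2)}\longrightarrow\log2=\int_0^\infty\frac{dx}{(x+1)(x+2)}.$$
The intervals $[\lambda_k,r\lambda_k]$ do not overlap. Hence, in any fixed bounded subinterval of $(0,\infty)$, the part that they leave uncovered has length tending to zero.

Suppose that $\Gamma_n\ge\log r+\varepsilon$ with $\varepsilon>0$. If $[1,r]$ meets some $[\lambda_k,r\lambda_k]$, then $(r\lambda_k,e^\varepsilon r\lambda_k)$ is an uncovered subinterval of $[1,e^\varepsilon r^2]$ of length at least $e^\varepsilon-1$. Otherwise all of $[1,r]$ is uncovered. For fixed $\varepsilon$, both alternatives are impossible when $n$ is large. ∎

### 3.2. A uniform bound and the case $\Delta=1$

The next result holds for every STP lattice path matrix. Its proof turns a commutation relation of rank one into a Cauchy matrix, a device known from integrable particle systems (cf. [15]).

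**Theorem 6.** *For all parameters satisfying (1) and all $n\ge1$,*
$$2\sinh\frac{\Gamma_n}2=\min_{k\ne l}\frac{|\lambda_k-\lambda_l|}{\sqrt{\lambda_k\lambda_l}}\ \ge\ \frac{a}{\sqrt2\,n\min(1,d)}.$$

*Proof.* Put $K=K_n(a,d)$, $s_{kl}=|\lambda_k-\lambda_l|/\sqrt{\lambda_k\lambda_l}$ and $s=a/(nd)$. By Lemma 1, it suffices to prove that $s_{kl}\ge s/\sqrt2$ for $k\ne l$, and then to apply this also to $K_n(a/d,1/d)$. By continuity, we may assume that $|\Delta|\ne1$.

Let $\zeta$ be a root of $a\zeta^2-(1-\gamma)\zeta+a=0$ with $|\zeta|\le1$. The discriminant is $4d^2(\Delta^2-1)$, so $\zeta$ is real if $|\Delta|>1$, and $|\zeta|=1$ if $|\Delta|<1$. Define
$$q=\frac{1-a/\zeta}{1-a\zeta},\qquad \nu=\frac{a(1-\zeta^2)}{d\zeta}.$$
The numbers $1-a\zeta$ and $1-a/\zeta$ have product $d^2$, sum $2d\Delta$ and difference $d\nu$. Therefore
$$\nu^2=(1-q)^2/q=4(\Delta^2-1)\ne0.$$
A comparison of coefficients gives
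$$(1-\zeta u)(1-\zeta v)-q(u-\zeta)(v-\zeta)=(1-q\zeta^2)\bigl(1-a(u+v)-\gamma uv\bigr),$$
$$(1-\zeta u)(1-\zeta v)-(u-\zeta)(v-\zeta)=(1-\zeta^2)(1-uv).$$

Let $S$ be the lower shift matrix of order $n+1$, let $z=(1,\zeta,\dots,\zeta^n)^T$, and put
$$B=(I-\zeta S)^{-1}(S-\zeta I)=-\zeta I+(1-\zeta^2)N,\qquad N=\sum_{j=1}^n\zeta^{j-1}S^j. \tag{5}$$
The matrix $B$ is nonsingular and $\|N\|_2\le n$. Multiplying a generating function by $u$ or $v$ corresponds to multiplying its matrix by $S$ on the left or by $S^T$ on the right. So (2) and the two identities above give
$$K-qBKB^T=(1-q\zeta^2)zz^T,\qquad I-BB^T=(1-\zeta^2)zz^T.$$
Subtracting $K$ times the second equation from the first, we see that $(KB-qBK)B^T$ has rank at most one. The same then holds for $KB-qBK$.

From now on, entries of $B$ refer to a real orthonormal basis of eigenvectors of $K$. There are numbers $x_k,y_l$ such that
$$(\lambda_k-q\lambda_l)B_{kl}=x_ky_l. \tag{6}$$
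We also have
$$(\lambda_k-q\lambda_l)(\lambda_l-q\lambda_k)=q\lambda_k\lambda_l(\nu^2-s_{kl}^2). \tag{7}$$
Hence $(\nu^2-s_{kl}^2)B_{kl}B_{lk}=\nu^2B_{kk}B_{ll}$. By (5), $\|B+\zeta I\|_2\le|\zeta\nu|/s$, which bounds the off-diagonal entries of $B$. So, for $k\neq l$,
$$|s_{kl}^2-\nu^2|\ge s^2\,|B_{kk}B_{ll}|/|\zeta|^2. \tag{8}$$

Let us first suppose that $|\Delta|>1$. Theorem 5 gives $s_{kl}\ge r^{1/2}-r^{-1/2}=|\nu|$, which suffices if $|\nu|\ge s$. Otherwise we use $|B_{kk}/\zeta|\ge1-|\nu|/s$ in (8), and obtain
$$s_{kl}^2\ge\nu^2+(s-|\nu|)^2\ge s^2/2.$$

Let us now suppose that $|\Delta|<1$. Then $\nu^2<0$, $|q|=1$ and $q\ne1$. By (6), $B$ is the Cauchy matrix $(1/(\lambda_k-q\lambda_l))$ with scaled rows and columns. Since $|\zeta|=1$, formula (5) gives $B^{-1}=\overline B$. Cramer's rule, Cauchy's determinant formula and (7) then yield
$$|B_{kk}|^2=B_{kk}(B^{-1})_{kk}=\prod_{j\ne k}\frac{(\lambda_k-q\lambda_j)(\lambda_j-q\lambda_k)}{-q(\lambda_k-\lambda_j)^2}=\prod_{j\ne k}\Bigl(1+\frac{4(1-\Delta^2)}{s_{kj}^2}\Bigr). \tag{9}$$
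Every factor exceeds one, so $|B_{kk}B_{ll}|\ge(s_{kl}^2-\nu^2)/s_{kl}^2$. By (8), we conclude that $s_{kl}\ge s$. ∎

When $\Delta=1$, this bound is asymptotically optimal up to an absolute constant.

**Theorem 7.** *If $\Delta=1$ and $A=a/\min(1,d)$, then*
$$\frac A{\sqrt2}\le\liminf_{n\to\infty}n\Gamma_n\le\limsup_{n\to\infty}n\Gamma_n\le8A.$$

*Proof.* The lower bound follows from Theorem 6. For the upper bound we use Lemma 2 ii). Here $a=|1-d|$, so that $\rho=1+A$, and all eigenvalues of the pair are at most $1$.

The eigenvalues of the pair $(\mu_0,t\mu_0)$ are the zeros $x_1<x_2<\cdots$ of the Laguerre polynomial $L_{n+1}$. So $\int tf^2d\mu_0\le x_2\int f^2d\mu_0$ on a two-dimensional space of real polynomials. On that space, Jensen's inequality gives $\int f^2d\mu_1\ge e^{-Ax_2}\int f^2d\mu_0$. Thus two eigenvalues lie in $[e^{-Ax_2},1]$, and $\Gamma_n\le Ax_2$.

Finally, $L_n(z/n)\to J_0(2\sqrt z)$ locally uniformly in $\mathbb C$ (Theorem 8.1.3 of [16]). Hence $nx_2\to j_2^2/4<8$, where $j_2=5.52\ldots$ is the second positive zero of the Bessel function $J_0$. ∎

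### 3.3. The case $-1\le\Delta<1$

Two close eigenvalues provide a two-dimensional space of approximate eigenpolynomials. We use the free parameter in that space to impose one more linear condition. Integration by parts then shows that the resulting polynomial cannot exist if the gap is too small.

**Theorem 8.** *If $-1\le\Delta<1$, then there are constants $c,C>0$, depending only on $\alpha,\beta,\gamma$, such that*
$$\frac c{\log n}\le\Gamma_n\le\frac C{\log n}\qquad\text{for all }n\ge2.$$
*When $|\Delta|<1$, the constant $c$ depends only on $\Delta$.*

*Proof.* Let $\lambda_+>\lambda_-$ be eigenvalues of the pair with $\log(\lambda_+/\lambda_-)=\Gamma_n$. Let $f_\pm$ be real eigenpolynomials for them, and put $\lambda=\sqrt{\lambda_+\lambda_-}$.

*Lower bound for $|\Delta|<1$.* Let $w$ be the density of $\mu_0$ in Lemma 2 iii). Write $\lambda=e^{\eta\xi}$ and $y=t-\xi$, and define
$$W=(e^{\eta t}+\lambda)w,\qquad U=(e^{\eta t}-\lambda)w,\qquad g=\tanh\frac{\pi t}2,\qquad h=\tanh\frac{\eta y}2.$$
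Since $w'/w=\theta-\pi g/2$, we have
$$U=hW,\qquad |W'|\le\pi W,\qquad 2U'=\bigl((b-\pi g)h+\eta\bigr)W, \tag{10}$$
where $b=2\theta+\eta\in(-\pi,\pi)$.

Put $\tau=\tanh(\Gamma_n/4)$, so that $(\lambda_\pm-\lambda)/(\lambda_\pm+\lambda)=\pm\tau$. For complex numbers $c_\pm$, let $f=c_+f_++c_-f_-$ and $\tilde f=c_+f_+-c_-f_-$. Then $\|\tilde f\|_W=\|f\|_W$, and
$$\int f\varphi\,U=\tau\int\tilde f\varphi\,W \tag{11}$$
for every complex $\varphi\in\Pi_n$.

Set $Y=\max(1,|\xi|)$ and
$$R=\frac Y{y-iY}=\omega+i\chi,\qquad \omega=\frac{Yy}{y^2+Y^2},\qquad \chi=\frac{Y^2}{y^2+Y^2}.$$
Requiring (11) also for $\varphi=R$ is one homogeneous linear condition on $(c_+,c_-)$. We fix a solution with $\|f\|_W=1$. For $\varphi\in\Pi_n$, the function $\varphi R$ is a polynomial of $\Pi_n$ plus a multiple of $R$, so (11) holds for it too. Since $|R|\le1$, we obtain
$$\Bigl|\int f\varphi\,U\Bigr|\le\tau\|\varphi\|_W,\qquad\Bigl|\int f\varphi R\,U\Bigr|\le\tau\|\varphi\|_W\qquad(\varphi\in\Pi_n). \tag{12}$$

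We write $\langle F\rangle=\int F|f|^2W$ and $\varepsilon=\tau\ell_n+\sqrt\tau$. The constants implied by $O(\cdot)$ in the following four steps are absolute.

*Step 1.* We take $\varphi=\bar f$ in (12) and separate real and imaginary parts. Observing that $\omega h\ge0$ on $\mathbb R$, we get
$$|\langle h\rangle|\le\tau,\qquad|\langle\chi h\rangle|\le\tau,\qquad\langle|\omega h|\rangle\le\tau. \tag{13}$$

*Step 2.* We take $\varphi=\bar f'$ in the first inequality of (12). By Lemma 3, $\|f'\|_W\le\pi\ell_n$. Integration by parts gives
$$\int|f|^2U'=-2\operatorname{Re}\int f\bar f'U=O(\varepsilon).$$
By (10) and (13), this says that $\pi\langle gh\rangle=\eta+O(\varepsilon)$, that is,
$$\pi\langle1-gh\rangle=\pi-\eta+O(\varepsilon). \tag{14}$$

*Step 3.* We take $\varphi=\bar f'$ in the second inequality of (12). The imaginary part gives
$$\int\chi\operatorname{Re}(f\bar f')\,U+\int\omega\operatorname{Im}(f\bar f')\,U=O(\varepsilon). \tag{15}$$
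To bound the second integral, let us introduce the positive smooth weight
$$V=\frac{\omega h}{y^2}\,W=\frac hy\cdot\frac Y{y^2+Y^2}\,W\le\frac\pi2W.$$
The function $(\tanh x)/x$ has a bounded logarithmic derivative, and $Y\ge1$. Hence $V'/V=O(1)$. By (13), $\|yf\|_V^2\le\tau$. Lemma 3, applied to $yf\in\Pi_{n+1}$, gives
$$\|yf'\|_V\le\|(yf)'\|_V+\|f\|_V=O(\ell_n\sqrt\tau+1).$$
So the second integral in (15) has modulus at most $\|yf\|_V\|yf'\|_V=O(\varepsilon)$. Integrating the first one by parts and using (10), we find
$$2\langle\chi'h\rangle+\langle\chi(b-\pi g)h\rangle+\eta\langle\chi\rangle=O(\varepsilon). \tag{16}$$

Since $\chi'=-2\chi\omega/Y$, the first term of (16) is $O(\tau)$ by (13). For the second term we use the inequality
$$|g(t)-g(\xi)|\le4|y|/Y.$$
This is clear if $Y=1$ or $|y|\ge Y/2$. Otherwise every $x$ between $t$ and $\xi$ satisfies $|x|\ge Y/2$, and $0<g'(x)\le1/|x|\le2/Y$.

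It follows that $\chi\,|g-g(\xi)|\le4|\omega|$. By (13), replacing $g$ with the constant $g(\xi)$ changes the second term of (16) by $O(\tau)$, and what remains is $(b-\pi g(\xi))\langle\chi h\rangle=O(\tau)$. Therefore
$$\eta\langle\chi\rangle=O(\varepsilon). \tag{17}$$

*Step 4.* We claim that $0\le1-gh\le C_\eta\chi$, with $C_\eta$ depending only on $\eta$. If $|y|\le2Y$, this holds because $\chi\ge1/5$. If $|y|>2Y$, then $t$ and $y$ have the same sign and $|t|\ge|y|/2$. In that case
$$1-gh\le2e^{-\pi|y|/2}+2e^{-\eta|y|},$$
while $\chi\ge1/(1+y^2)$. This proves the claim.

By (14) and (17), we get $\pi-\eta\le C_\eta'\,\varepsilon$. As $\eta<\pi$, the number $\varepsilon=\tau\ell_n+\sqrt\tau$ is bounded below by a positive constant depending only on $\eta$. Hence $\Gamma_n\ge4\tau\ge c_\eta/\ell_n$.

*Lower bound for $\Delta=-1$.* We use Lemma 2 iv), and write $\|\cdot\|_i$ for the norm of $L^2(\mu_i)$. For real $f\in\Pi_n$ and $x>0$, integration by parts gives
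$$2\int ff'\,(d\mu_1-x\,d\mu_0)=(1+x)f(0)^2-\rho_1\|f\|_1^2-x\rho_0\|f\|_0^2. \tag{18}$$
Exchanging the measures and reflecting the line inverts the eigenvalues and swaps $\rho_0$ and $\rho_1$. So we may assume that $\lambda\ge1$.

Choose a real combination $f$ of $f_+$ and $f_-$ with $f(0)=0$ and $\|f\|_1^2+\lambda\|f\|_0^2=1$. For $\varphi\in\Pi_n$,
$$\int f_\pm\varphi\,(d\mu_1-\lambda\,d\mu_0)=(1-e^{\mp\Gamma_n/2})\int f_\pm\varphi\,d\mu_1.$$
As $f_+$ and $f_-$ are orthogonal for $\mu_1$, formula (18) with $x=\lambda$ implies
$$\min(\rho_0,\rho_1)\le2(e^{\Gamma_n/2}-1)\|f'\|_1.$$
The density $W_0$ of $\mu_0+\mu_1$ is continuous at $0$ and satisfies the hypotheses of Lemma 3 with $M=\max(\rho_0,\rho_1)$. Also $\|f\|_{W_0}\le1$, because $\lambda\ge1$. So $\|f'\|_1\le\|f'\|_{W_0}\le M\ell_n$, and the lower bound follows.

*Upper bound.* The function $e^x/(1+e^x)^2$ is even and decreasing for $x>0$. Its maximum is $1/4$ and its integral is $1$. Since the points $\log\lambda_k$ are at least $\Gamma_n$ apart,
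$$\Sigma_n:=\sum_{k=0}^n\frac{\lambda_k}{(1+\lambda_k)^2}\le\frac12+\frac1{\Gamma_n}.$$
So it suffices to bound $\Sigma_n$ below by a positive multiple of $\log n$. In both cases, let $W_0$ be the density of $\mu_0+\mu_1$, and let $f_0,\dots,f_n$ be real eigenpolynomials, orthonormal for $W_0$.

If $\Delta=-1$, formula (18) with $f=f_k$ and $x=\lambda_k$ gives $f_k(0)^2=(\rho_0+\rho_1)\lambda_k/(1+\lambda_k)^2$. Hence
$$(\rho_0+\rho_1)\Sigma_n=\mathcal C_n(0;W_0).$$

If $|\Delta|<1$, put $h_0=\tanh(\eta t/2)$. Then $\int h_0f_k^2W_0=(\lambda_k-1)/(\lambda_k+1)$, and the Cauchy–Schwarz inequality gives
$$4\Sigma_n=\sum_{k=0}^n\Bigl(1-\Bigl(\int h_0f_k^2W_0\Bigr)^2\Bigr)\ge\int(1-h_0^2)\,\mathcal C_n(t;W_0)\,W_0\,dt.$$
In both cases Lemma 4 completes the proof. ∎

## 4. Examples and consequences for accurate computations

### 4.1. Generalized Pascal matrices

The symmetric Pascal matrix $Lp_n(1,1,0)$ has $\Delta=1/2$, and the Delannoy matrix $Lp_n(1,1,1)$ has $\Delta=1/\sqrt2$. The test matrices $Lp_n(\sqrt2,\sqrt3,\sqrt5)$ of [6] have $\Delta\approx0.75$. Theorem 8 applies to all three. As an illustration, the eigenvalues of the Pascal matrix of order 15 are tabulated in [4]. They span more than fifteen orders of magnitude, and the smallest ratio of two consecutive ones is about $3.56$.

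The generalized Pascal matrix $R_n[x,y]=Lp_n(x,y,0)$, with $x,y>0$, has $\Delta=1/(2\sqrt{xy})$. Thus $\Gamma_n$ has a positive limit if $xy<1/4$, has order $1/n$ if $xy=1/4$, and has order $1/\log n$ if $xy>1/4$.

By Lemma 1, the results of Section 3 with $(a,d)=(x,y)$ also describe the squared singular values of $P_n[x,y]$ for $x,y>0$. For $P_n[x]:=P_n[x,1]$ we have $\Delta=1-x^2/2$, which gives the following result.

**Corollary 9.** *Let $x>0$ be fixed, and let $\sigma_0>\dots>\sigma_n$ be the singular values of $P_n[x]$.*

i) *If $x\le2$, then $\min_k\log(\sigma_k/\sigma_{k+1})$ has exact order $1/\log n$.*

ii) *If $x>2$, then $\min_k\sigma_k/\sigma_{k+1}$ is at least $(x+\sqrt{x^2-4})^2/4$, and tends to this value as $n\to\infty$.*

### 4.2. Conditioning of eigenvectors and eigenvalues

The errors of HRA algorithms for symmetric eigenproblems are usually described by multiplicative perturbations (cf. [7]). The next corollary bounds their effect on the eigenvectors.

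**Corollary 10.** *Let $K=K_n(a,d)$, and let $F$ be a real matrix with $\|F\|_2\le1$. Let $v_k(\epsilon)$ be a differentiable choice of the $k$th unit eigenvector of $(I+\epsilon F)^TK(I+\epsilon F)$ near $\epsilon=0$. Then*
$$\|v_k'(0)\|_2\le\frac2{1-e^{-\Gamma_n}}\le2+\frac{2\sqrt2\,n\min(1,d)}a.$$
*For fixed parameters, the middle term is $O(1)$ if $|\Delta|>1$, and $O(\log n)$ if $-1\le\Delta<1$.*

*Proof.* With $v_l=v_l(0)$, first-order perturbation theory gives
$$v_k'(0)=\sum_{l\ne k}\frac{\lambda_k\,v_k^TFv_l+\lambda_l\,v_l^TFv_k}{\lambda_k-\lambda_l}\,v_l.$$
The first inequality holds because $\max(\lambda_k,\lambda_l)/|\lambda_k-\lambda_l|\le1/(1-e^{-\Gamma_n})$. This last number is at most $1+1/(2\sinh(\Gamma_n/2))$, so the remaining assertions follow from Theorems 5, 6 and 8. ∎

**Remark 11.** The relative gaps $\min_{l\ne k}|\lambda_k-\lambda_l|/\lambda_k$ are at least $1-e^{-\Gamma_n}$. So, when the algorithm of [7] is applied to the bidiagonal decomposition of $K_n(a,d)$ given in [6], the gap factor in its eigenvector error bound is controlled in advance. For fixed parameters it is $O(\log n)$ unless $\Delta=1$, and $O(n)$ in that case.

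The characteristic polynomial is usually a poor representation of a spectrum (see [17]). Identity (9) shows that it is a good one when $|\Delta|<1$. If $P(x)=\sum_jc_jx^j$ is the characteristic polynomial of $Lp_n(\alpha,\beta,\gamma)$, the relative condition number of $\lambda_k$ under relative perturbations of the coefficients is
$$\operatorname{cond}_k=\frac{\sum_j|c_j|\lambda_k^j}{\lambda_k|P'(\lambda_k)|}.$$

**Corollary 12.** *If $|\Delta|<1$, then $\operatorname{cond}_k\le2(2n+1)^{1/(1-\Delta^2)}$ for every $k$. If $|\Delta|>1$, then $\operatorname{cond}_k$ is bounded independently of $k$ and $n$.*

*Proof.* Since all roots are positive, $\sum_j|c_j|x^j=\prod_l(x+\lambda_l)$. Hence
$$\operatorname{cond}_k=2\prod_{l\ne k}\frac{\lambda_k+\lambda_l}{|\lambda_k-\lambda_l|}=2\prod_{l\ne k}\Bigl(1+\frac4{s_{kl}^2}\Bigr)^{1/2}.$$
If $|\Delta|<1$, Bernoulli's inequality and (9) bound this by $2|B_{kk}|^{1/(1-\Delta^2)}$, and $|B_{kk}|\le2n+1$ by (5). If $|\Delta|>1$, Theorem 5 bounds it by $2\prod_{j\ge1}\bigl((r^j+1)/(r^j-1)\bigr)^2$, which is finite. ∎

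For the symmetric Pascal matrix, the bound is $2(2n+1)^{4/3}$.

## 5. Conclusions

For every fixed choice of parameters that makes the lattice path matrices STP, we have found the order of the smallest relative gap between their eigenvalues. It is $1$, $1/\log n$ or $1/n$, according to the value of $\Delta$, and the worst order occurs only when $\Delta=1$. In the symmetric case, this supplies the gap estimate needed to extend the accuracy guarantees from eigenvalues to eigenvectors.

We have not determined the asymptotic constants in Theorems 7 and 8. Our results on singular values cover the symmetric STP lattice path matrices and the triangular matrices $P_n[x,y]$ with $x,y>0$. They do not cover the singular values of STP lattice path matrices with $\alpha\ne\beta$, nor those of the matrices $P_{n,\lambda}[x]$ of [6] with $\lambda\ne0$.

## References

[1] T. Ando: Totally positive matrices. Linear Algebra Appl. 90, 165–219 (1987).

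[2] B. Beckermann, A. Townsend: On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl. 38, 1227–1248 (2017); arXiv:1609.09494.

[3] R. E. Behrend, P. Di Francesco, P. Zinn-Justin: On the weighted enumeration of alternating sign matrices and descending plane partitions. J. Combin. Theory Ser. A 119, 331–363 (2012).

[4] W. R. Casper, I. Zurrián: The Pascal matrix, commuting tridiagonal operators and Fourier algebras. arXiv:2407.21680.

[5] F. Colomo, A. G. Pronko: On the partition function of the six-vertex model with domain wall boundary conditions. J. Phys. A 37, 1987–2002 (2004).

[6] J. Delgado, H. Orera, J. M. Peña: Accurate bidiagonal decomposition and computations with generalized Pascal matrices. arXiv:2501.11987.

[7] F. M. Dopico, P. Koev: Accurate symmetric rank revealing and eigendecompositions of symmetric structured matrices. SIAM J. Matrix Anal. Appl. 28, 1126–1156 (2006).

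[8] O. Holtz: The marvelous Meixner polynomials: second kind, first class. arXiv:2611.01422.

[9] I.-P. Kim: LDU decomposition of an extension matrix of the Pascal matrix. Linear Algebra Appl. 434, 2187–2196 (2011).

[10] P. Koev: Accurate eigenvalues and SVDs of totally nonnegative matrices. SIAM J. Matrix Anal. Appl. 27, 1–23 (2005).

[11] S. Kwapień, A. Pełczyński: The main triangle projection in matrix spaces and its applications. Studia Math. 34, 43–68 (1970).

[12] H. J. Landau, H. Widom: Eigenvalue distribution of time and frequency limiting. J. Math. Anal. Appl. 77, 469–481 (1980).

[13] J. Meixner: Orthogonale Polynomsysteme mit einer besonderen Gestalt der erzeugenden Funktion. J. London Math. Soc. 9, 6–13 (1934).

[14] P. Nevai, V. Totik: Weighted polynomial inequalities. Constr. Approx. 2, 113–127 (1986).

[15] S. N. M. Ruijsenaars: Action-angle maps and scattering theory for some finite-dimensional integrable systems I. Comm. Math. Phys. 115, 127–165 (1988).

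[16] G. Szegő: Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence (1975).

[17] J. H. Wilkinson: The Algebraic Eigenvalue Problem. Clarendon Press, Oxford (1965).
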